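# Online Non-metric Facility Location with Submodular Costs: From Adversarial to Random Order

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location, Service Installation Costs, Submodular Costs, Online Algorithms, Random Order, Competitive Analysis.

**Abstract:** Markarian (2021) gave a randomized $O(\log m\log(nk))$-competitive algorithm for non-metric *Online Facility Location with Service Installation Costs* (OFL-SIC) with $m$ facilities, $n$ requests and $k$ services. We strengthen this theorem in two ways with one randomized polynomial-time algorithm. First, each facility may charge any monotone submodular function, given by a value oracle, of the request–service pairs it serves. Second, the ratio improves when the arrival order has some randomness. Suppose that the $N\le nk$ pairs are grouped into blocks of size at most $w$, each ordered by an oblivious adversary, and that the blocks arrive in uniformly random order. Then the ratio is $O(\log m\log w+\log N)$. The algorithm is told neither $N$, nor $w$, nor the blocks. A single block recovers the earlier bound for adversarial order. For requests in uniformly random order the ratio drops to $O(\log m\log k+\log n)$, and to $O(\log m+\log n)$ if each request asks for a bounded number of services. A known set cover bound implies that the term $\log m\log w$ is necessary up to doubly logarithmic factors when $\log^2w\le m\le 2^w$. We also show that submodularity cannot be relaxed to subadditivity.

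## 1 INTRODUCTION

A provider that builds facilities over time pays for each site, for the equipment installed there, and for linking customers to it. These expenses are shared in overlapping ways: one machine serves many customers, and one link carries many services. Shmoys et al. (2004) modeled this as facility location with service installation costs, and Markarian (2021) introduced the following online, non-metric version.

**Definition 1.** (Non-metric OFL-SIC). *There are $m$ facilities and $k$ services. Opening facility $f$ costs $o_f$, and installing service $s$ at an open facility $f$ costs $p_{fs}$. Requests arrive one at a time, $n$ in total. A request $r$ names a set of services and reveals a connecting cost $d_{rf}$ for every $f$. It must be connected at once to open facilities that together have these services installed. Purchases are permanent, and their total cost is to be minimized.*

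Markarian's main theorem gives a randomized algorithm with competitive ratio $O(\log m\log(nk))$ when $n$ is known in advance. In the worst case, polynomial-time algorithms cannot improve this order unless NP $\subseteq$ BPP (Korman, 2005). We ask whether the theorem needs this particular cost structure, and whether the product of logarithms persists when the arrival order is not fully adversarial.

For the first question we use a more general problem. A set function $g$ is *submodular* if $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$. We write $g(Y\mid X)=g(X\cup Y)-g(X)$, and abbreviate $\{e\}$ to $e$.

**Definition 2.** (Online Facility Location with Submodular Costs, OFL-SUB). *There are $m$ facilities, and $N$ demands arrive one at a time. Each demand is available to a nonempty set of facilities and must be assigned to one of them, permanently, on arrival. Facility $f$ has a monotone submodular function $g_f$, with $g_f(\emptyset)=0$, on the demands available to it. The algorithm can evaluate $g_f$ only on sets of demands that have arrived. The goal is to minimize $\sum_f g_f(S_f)$, where $S_f$ is the set assigned to $f$.*

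If $e$ is unavailable to $f$, we put $g_f(e\mid X)=\infty$. We use freely that $g_f$ is subadditive and that $g_f(e\mid X)$ does not increase as $X$ grows.

OFL-SIC is a special case. Create a demand $(r,s)$ for each service $s$ named by request $r$, so that $N\le nk$. For $X\ne\emptyset$ let

$$g_f(X)=o_f+\sum_{s\text{ occurs in }X}p_{fs}+\sum_{r\text{ occurs in }X}d_{rf}.$$

This is a weighted coverage function, so it is monotone and submodular. Infinite costs correspond to unavailability. Assigning $(r,s)$ to $f$ means opening $f$, installing $s$ and connecting $r$, as far as this has not been done already. Definition 2 also covers hierarchical costs and concave volume discounts.

For the second question we use a family of arrival orders.

**Definition 3.** ($w$-block order). *An oblivious adversary fixes the instance, partitions its demands into blocks of size at most $w$, and orders each block. The blocks then arrive in uniformly random order. In OFL-SIC, the demands of a request are consecutive in one block.*

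Adversarial order is the case of a single block. Uniformly random order of the requests is the case of one block per request, where $w\le k$. An algorithm is *$\rho$-competitive* if its expected cost, over the order and its own coins, is at most $\rho\cdot Opt$, where $Opt$ is the offline optimum.

In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$. In statements about running time, costs are integers written in binary.

## 2 OUR CONTRIBUTION

Our main result, Theorem 2, is a randomized polynomial-time algorithm for OFL-SUB whose competitive ratio in $w$-block order is

$$O(\log m\log w+\log N).$$

The same algorithm achieves this for every $w$. The table compares its consequences with the best earlier results that we know.

| Setting | Earlier | This paper |
|---|---|---|
| OFL-SIC, random order | $O(\log m\log(nk))$ | $O(\log m\log k+\log n)$ |
| OFL-SIC, random order, $O(1)$ services per request | $O(\log m\log(nk))$; $O(\log(mn))$ if $k=1$ | $O(\log(mn))$ for every $k$ |
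| OFL-SUB, demands in random order | no bound specific to random order | $O(\log(mN))$ |
| OFL-SUB, adversarial order | non-constructive fractional $O(\log m)$ | integral, polynomial-time $O(\log m\log N)$ |

For OFL-SIC in fully adversarial order, our ratio equals Markarian's. The gains in that case are the general cost functions and that $n$ need not be known.

The algorithm puts prices on the demands. From the prices it derives a fractional solution whose cost is always within a constant factor of a guess of $Opt$. The key property is stability (Lemma 1): a group of demands that receives a small total price was already cheap to add to the fractional solution before it arrived. In random order, this makes samples of earlier fractional solutions a cheap backup for later demands. The rounding may then fail with probability polynomially small in $w$ rather than in $N$.

Theorem 1 shows the limits of these guarantees. A corollary of Theorem 2 handles arbitrary multi-commodity facility costs, a case left open by Markarian (2021), at an additional factor of $O(\sqrt k)$ and with $\log m$ replaced by $\log(mk)$.

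**Outline.** Section 3 reviews earlier work, and Section 4 contains the lower bounds. The algorithm appears in Section 5 and its analysis in Section 6. Section 7 lists open questions.

## 3 RELATED WORK

Offline, Svitkina and Tardos (2010) gave a $(1+\ln N)$-approximation for facility location with monotone submodular costs; see also Chekuri and Ene (2011).

In adversarial order, Alon et al. (2006; 2009) obtained the ratio $O(\log m\log n)$ for non-metric facility location and set cover. Our exponential weights and random thresholds descend from their work. Bienkowski et al. (2021) and Borst et al. (2024) gave deterministic algorithms for a single service when the potential clients are known. Castenow et al. (2020) studied the metric multi-commodity problem.

Kesselheim et al. (2025) obtained $O(\log m\log n)$ when each facility's cost is a symmetric norm, with further logarithmic factors for compositions of norms. Kesselheim et al. (2026) proved by a minimax argument that logarithmically competitive *fractional* covering algorithms exist for Lovász extensions of monotone submodular functions. Such a fractional solution can be rounded with thresholds, so we do not claim the mere existence of our adversarial-order ratio as new. Their argument does not give an implementable algorithm.

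In random order, Gupta et al. (2021) achieved $O(\log(mn))$ for set cover and proved a lower bound for elements arriving in batches. Gupta et al. (2024) extended the upper bound to non-metric facility location, which is the case $k=1$. Gupta et al. (2025) derived these results through online learning. From this line of work we take the idea of repeatedly sampling a fractional solution whose cost stays near $Opt$. Hebbar et al. (2026) study a different intermediate model, in which a sample of the input is shown in advance. They too use a rounding that need not be feasible by itself. Grandoni et al. (2026) consider a batched random order for the metric problem.

Our level sets come from the classical principal partition of a submodular function (Fujishige, 2005). Hathcock et al. (2024) used this structure, under the name *water levels*, for online maximization.

## 4 LOWER BOUND

The first two observations transfer known results on set cover and are included to calibrate Theorem 2. The third concerns the cost functions.

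**Observation 1.** *For sufficiently large $m,w$ with $\log^2w\le m\le 2^w$, every randomized algorithm for OFL-SIC in $w$-block order has ratio $\Omega\big(\frac{\log m\log w}{\log\log m+\log\log w}\big)$.*

*Proof.* Levin (2026) proved this bound, in this range and without computational assumptions, for online set cover with $m$ sets and $w$ elements. Use one service with zero installation costs, and make each set a facility of the same cost. Make each element a request with connecting cost $0$ to the sets containing it and $\infty$ to the others. Put all requests in one block. □

The next proof is the construction of Korman (2005), in the batched form of Gupta et al. (2021).

**Observation 2.** *Unless NP $\subseteq$ BPP, no polynomial-time algorithm for OFL-SIC with requests in uniformly random order has ratio $o(\log m\log k)$, even when $\log n=\Theta(\log m)$.*

*Proof.* It is NP-hard to approximate unweighted set cover on $k$ elements within $\frac12\ln k$ (Dinur and Steurer, 2014). Take an instance with $M$ sets and optimum $z$, and let $T=\lceil\log_2(Mk)\rceil$.

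The services are the elements. For each $y\in\{0,1\}^T$ and each set $S$, there is a facility $(y,S)$ of opening cost 1. Installing a service there costs $0$ if it lies in $S$ and $\infty$ otherwise. Draw $x\in\{0,1\}^T$ uniformly. For $0\le i<T$, create $4^{T-1-i}$ requests of *depth* $i$, each naming all services. Their connecting cost to $(y,S)$ is $0$ if $y$ and $x$ agree in the first $i$ bits, and $\infty$ otherwise. Then $Opt\le z$, $T\le\log_2m\le2T$, and $\log n=\Theta(T)$.

Run a $\rho$-competitive algorithm. Call $i$ a *record* if the first request of depth at least $i$ has depth exactly $i$. This has probability at least $3/4$. Just after that request is served, let $C_i$ count the open facilities that agree with $x$ in the first $i$ bits. Their sets form a cover.

Bit $i+1$ of $x$ is independent of everything seen so far. So in expectation half of these facilities first disagree with $x$ at that bit. These groups are disjoint for different $i$, which gives $\mathbb E\sum_{\text{records }i}C_i\le2\rho z$.

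By Markov's inequality, the sum is at most $8\rho z$ with probability at least $3/4$, and there are at least $T/2$ records with probability at least $1/2$. With probability at least $1/4$ we therefore find a cover of size at most $16\rho z/T$. If $\rho=o(\log m\log k)$, this size is $o(z\log k)$. □

The third observation hides one costly demand in each round. Related devices appear in Doron-Arad and Naor (2026) and Lu et al. (2026).

**Observation 3.** *If the functions in Definition 2 need only be monotone and subadditive, every randomized algorithm has ratio at least $\sqrt N/2$ in adversarial order, for $m=2$ and every square $N$.*

*Proof.* The demands arrive in $q$ rows of $q$ each. Independently in each row, one uniformly chosen demand is *bad*. Let $g_2(X)=|X|/q$. For $X\neq\emptyset$, let $g_1(X)$ be one plus the number of bad demands of $X$ in rows before the last row that $X$ meets.

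The function $g_1$ is monotone, and $g_1(X)$ is at least the number of bad demands in $X$. If the last row of $X$ is no later than that of $Y$, it follows that $g_1(X\cup Y)\le g_1(Y)+g_1(X)$. So $g_1$ is subadditive.

Assigning exactly the bad demands to facility 2 costs at most 2. While a row is arriving, the oracle reveals nothing about its bad demand. If the algorithm assigns $a$ demands of the row to facility 1, they include $a/q$ bad ones in expectation, and the remaining demands cost $(q-a)/q$. Its expected total cost is thus at least $q$. □

Together, the observations give the following.

**Theorem 1.** (Lower Bound). *In the range of Observation 1, the term $\log m\log w$ is necessary for OFL-SIC in $w$-block order up to a factor $O(\log\log m+\log\log w)$. For requests in random order, no polynomial-time algorithm has ratio $o(\log m\log k)$ unless NP $\subseteq$ BPP. For monotone subadditive costs in adversarial order, no ratio polylogarithmic in $m$ and $N$ is possible.*

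## 5 ONLINE ALGORITHM

Let $c(e)=\min_fg_f(e)$. A demand with $c(e)=0$ is assigned to a facility attaining this minimum, which never raises the cost, and is otherwise ignored. The blocks that remain nonempty still arrive in uniformly random order. From now on, the demands are $e_1,\dots,e_N$ in order of arrival, and $0<c(e_t)\le Opt$.

We first describe one *run*. It has a guess $B>0$ for $Opt$ and serves demands until it *stops*. Put

$$J=\lceil\log_2m\rceil+5,\qquad \theta_j=4m\cdot2^j\quad(0\le j<J).$$

**Prices and Level Sets.** Each demand receives a price $\alpha_e\ge0$ on arrival, and this price never changes afterwards. Write $\alpha(A)=\sum_{e\in A}\alpha_e$, and let $|\alpha|$ be the sum of all prices so far. The current *epoch* is $j=\lfloor|\alpha|/(2B)\rfloor$.

For each facility $f$ and integer $0\le u\le2J$, define

$$h_{f,u}=\max_A\ \big(\alpha(A)-u\,g_f(A)\big)\ \ge0,$$

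where $A$ ranges over the sets of arrived demands available to $f$. The maximized function is supermodular, so its maximizers are closed under union. The largest one is the *level set* $A_{f,u}$.

A pair $(f,u)$ with $1\le u\le2J$ is an *option*, and its *weight* is $2^u$. In epoch $j$, one may think of the set $A_{f,u}$ as bought to the extent $2^u/\theta_j$. The *coverage* of a demand is

$$\mathrm{cov}(e)=\sum_f\sum_{u=2}^{2J}2^u\,\mathbf 1[e\in A_{f,u}].$$

Consider a newly arrived demand $e$, and let its price $x$ vary. Let $h^-$ be the maximum defining $h_{f,u}$ over sets without $e$. Let $h^+$ be the maximum over sets containing $e$, at price zero, with $h^+=-\infty$ if $e$ is unavailable to $f$. By monotonicity, $b_{f,u}=h^--h^+\ge0$. Hence

$$h_{f,u}=h^-+\max\{0,\,x-b_{f,u}\},\qquad e\in A_{f,u}\iff x\ge b_{f,u}.\tag{1}$$

**Random Variables and Reserves.** For each epoch $j$ and option $(f,u)$, the run draws an independent uniform threshold $\xi_{j,f,u}\in[0,1]$. It also keeps a *reserve* $P_f$ of past demands for each facility, initially empty. Reserves only guide decisions: they change only in Step 4, and nothing is reassigned. Let $W_0=0$.

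**One Run, on the Arrival of $e_t$.**

1. If $c(e_t)>B$, stop the run. Otherwise raise $\alpha_{e_t}$ continuously from zero until $\mathrm{cov}(e_t)\ge\theta_j$, where $j$ is the current epoch and is updated as the price rises. If $|\alpha|$ reaches $2JB$, stop the run.

2. Compute
$$\gamma_t=\min_fg_f(e_t\mid P_f),\qquad W_t=W_{t-1}+\gamma_t,\qquad L_t=\Big\lceil\log_2\Big(1+\frac{W_t}{JB}\Big)\Big\rceil.$$

3. Call an option $(f,u)$ *active* if $\xi_{j,f,u}\le2L_t\,2^u/\theta_j$.
   - (a) If $e_t\in A_{f,u}$ for some active option, assign $e_t$ to such a facility $f$.
   - (b) Otherwise assign $e_t$ to a facility attaining $\gamma_t$.

4. For each option $(f,u)$ independently, with probability $\min\{1,\,4\cdot2^u/(t\,\theta_j)\}$, replace $P_f$ by $P_f\cup A_{f,u}$.

Step 1 is deterministic. By (1), the coverage and $\theta_j$ are right-continuous step functions of the price, so the step is well defined.

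**Combining the Runs.** Consider a run for each $B\in\{2^i:i\in\mathbb Z\}$, all on the same sequence from its beginning. The algorithm assigns $e_t$ as does the run with the smallest $B$ that serves $e_t$. Runs with $B<c(e_1)$ stop immediately. Any other run is simulated, on the stored sequence, only once it is needed.

**Remark.** Existing random-order algorithms do not give our bound directly. Writing OFL-SUB as set cover takes exponentially many sets. Running a single-service algorithm separately for each service can pay an opening cost $k$ times.

## 6 COMPETITIVE ANALYSIS

We fix one run, with an arbitrary guess $B$, and combine the runs at the end. A *state* consists of the demands priced so far and their prices. It determines the epoch and the level sets. Let $\sigma_t$ be the state after $e_t$ has been processed, and let $\sigma_0$ be the initial state. Once the run stops, its state is called *stopped*.

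**The Level Sets.** The first lemma says that level sets grow, and that their growth beyond the next lower level is paid for by the new prices.

**Lemma 1.** *Let a state have prices $\alpha$ and level sets $A_{f,u}$, and let a later state have prices $\alpha'$ and level sets $A'_{f,u}$. Then*

*(i) $A_{f,u}\subseteq A'_{f,u}$ for every option $(f,u)$;*

*(ii) $g_f(A'_{f,u}\mid A_{f,u-1})\le|\alpha'|-|\alpha|$ for $2\le u\le 2J$.*

*Proof.* Let $D$ be the set of demands in the earlier state, so that $\alpha'$ agrees with $\alpha$ on $D$. Write $g=g_f$ and $A'=A'_{f,u}$.

(i) Let $A=A_{f,u}$ and $\phi(X)=\alpha'(X)-ug(X)$. Since $A$ maximizes $\phi$ among subsets of $D$, supermodularity gives

$$\phi(A\cup A')\ge\phi(A')+\phi(A)-\phi(A\cap A')\ge\phi(A').$$

As $A'$ is the largest maximizer, it contains $A$.

(ii) Now let $A=A_{f,u-1}$ and $\delta=g(A'\mid A)$. Comparing the maximizer $A'$ with $A'\cap A$ gives

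$$\alpha'(A'\setminus A)\ge u\big(g(A')-g(A'\cap A)\big)\ge u\delta.$$

Comparing the maximizer $A$ with $A\cup(A'\cap D)$ gives

$$\alpha\big((A'\cap D)\setminus A\big)\le(u-1)\,g(A'\cap D\mid A)\le(u-1)\delta.$$

Subtracting yields $\delta\le\alpha'(A'\setminus D)\le|\alpha'|-|\alpha|$. □

**Lemma 2.** *Throughout epoch $j$,*

$$\sum_{\text{options }(f,u)}2^u\,g_f(A_{f,u})\le16B\theta_j.\tag{2}$$

*Moreover, a run with $B\ge Opt$ never stops.*

*Proof.* Let $\Psi=\sum_f\sum_{u=0}^{2J}2^uh_{f,u}$, which is initially zero. By (1), the arrival of a demand at price zero leaves $\Psi$ unchanged. While the price of $e$ rises in epoch $i$, the potential grows at rate at most

$$3m+\mathrm{cov}(e)<3m+\theta_i\le2\theta_i,$$

where $3m$ accounts for $u=0$ and $u=1$. The total price rises by at most $2B$ in each epoch. So, up to and including the end of epoch $j$,

$$\Psi\le\sum_{i\le j}4B\theta_i<8B\theta_j.\tag{3}$$

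Using $A_{f,u}$ as a candidate for $h_{f,u-1}$ shows that $h_{f,u-1}\ge h_{f,u}+g_f(A_{f,u})\ge g_f(A_{f,u})$. The left side of (2) is therefore at most $2\Psi$, which proves (2).

Now let $B\ge Opt$. No demand has $c(e)>B$. Suppose that $|\alpha|$ reaches $2JB$. An optimal solution partitions the arrived demands into sets $S_f^*$ with $\sum_fg_f(S_f^*)\le B$. Using these as candidates,

$$\sum_fh_{f,2J-1}\ge2JB-(2J-1)B=B.$$

Hence $\Psi\ge2^{2J-1}B$. But (3) gives $\Psi<8B\theta_{J-1}=16mB\,2^J$. Together these imply $2^J<32m$, contrary to the choice of $J$. □

**The Quantities in Step 2.** We next bound $W=\sum_t\gamma_t$, where $\gamma_t=0$ for demands that the run does not serve.

Let $\sigma$ be a state in epoch $j$, and let $e$ be any demand of the instance, arrived or not. The *loss* $\ell(\sigma,e)$ is the least $\lambda\in[0,B]$ such that the options with $g_f(e\mid A_{f,u})\le\lambda$ have total weight at least $\theta_j/2$. If there is no such $\lambda$, the loss is $B$. For a stopped state, it is $0$.

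We will use the following bound. For independent events with probabilities $\min\{1,y_i\}$, the probability that none occurs is at most $\exp(-\sum_i y_i)$.

**Lemma 3.** *For every fixed arrival order and every $t$,*

$$\mathbb E[\gamma_t]\le\sum_{i=1}^t\frac{2i}{t(t+1)}\,\ell(\sigma_{i-1},e_t).$$

*Proof.* We may assume that the run serves $e_t$, so $c(e_t)\le B$. For $0\le\tau<t$, put $\ell_\tau=\ell(\sigma_\tau,e_t)$. Let $K_\tau=\min_fg_f(e_t\mid P_f)$, evaluated after $\tau$ demands have been processed. This sequence is non-increasing, and $K_{t-1}=\gamma_t$. All level sets are empty in $\sigma_0$, so $K_0=c(e_t)\le\ell_0$.

Let $\tau\ge1$. If $\ell_\tau=B$, then $K_\tau\le\ell_\tau$ always holds. Otherwise, the options with $g_f(e_t\mid A_{f,u})\le\ell_\tau$ in state $\sigma_\tau$ have weight at least $\theta_j/2$. Whatever the earlier coins were, Step 4 for $e_\tau$ selects one of them with probability at least

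$$1-\exp(-2/\tau)\ge\frac2{\tau+2}.$$

When this happens, $K_\tau\le\ell_\tau$ by submodularity. In both cases,

$$\mathbb E[K_\tau]\le\frac{\tau}{\tau+2}\,\mathbb E[K_{\tau-1}]+\frac2{\tau+2}\,\ell_\tau.$$

Multiplying by $(\tau+1)(\tau+2)$ and summing over $1\le \tau<t$ gives

$$t(t+1)\,\mathbb E[K_{t-1}]\le2K_0+\sum_{\tau=1}^{t-1}2(\tau+1)\ell_\tau.$$

The claim follows from $K_0\le\ell_0$. □

Only the next lemma uses the randomness of the order.

**Lemma 4.** *In $w$-block order, $\mathbb E[W]\le8w^3JB$.*

*Proof.* Let $\beta_1,\beta_2,\dots$ be the blocks in order of arrival, and let $\pi_a$ be the state just before $\beta_a$. Let $\Delta_a$ be the increase of $|\alpha|$ during $\beta_a$. Let $I_a=1$ if the epoch changes or the run stops during $\beta_a$, and $I_a=0$ otherwise. There are at most $J-1$ changes of epoch and one stop, so

$$\sum_a\Delta_a\le2JB,\qquad\sum_aI_a\le J.\tag{4}$$

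For a block $\beta$, write $\ell(\sigma,\beta)=\max_{e\in\beta}\ell(\sigma,e)$. We claim that

$$\ell(\sigma_{i-1},e)\le\ell(\pi_a,e)+BI_a\quad\text{for all }e_i\in\beta_a\text{ and all demands }e,\tag{5}$$

$$\ell(\pi_a,\beta_a)\le\Delta_a+BI_a.\tag{6}$$

Both are immediate if $I_a=1$ or if $\pi_a$ is stopped. Otherwise the whole block is served in the epoch $j$ of $\pi_a$.

For (5), the level sets only grow by Lemma 1(i), while $\theta_j$ stays fixed. Hence losses cannot increase during the block.

For (6), take $e\in\beta_a$. After $e$ is priced, the options $(f,u)$ with $u\ge2$ whose level sets contain $e$ have weight at least $\theta_j$. For each of them, Lemma 1(ii) shows that $g_f(e\mid A_{f,u-1})\le\Delta_a$, with $A_{f,u-1}$ taken in state $\pi_a$. These options $(f,u-1)$ have weight at least $\theta_j/2$. So $\ell(\pi_a,e)\le\Delta_a$.

The state $\pi_a$ is determined by $\beta_1,\dots,\beta_{a-1}$. Given those blocks, each $\beta_b$ with $b\ge a$ is uniform among the remaining ones. By (6),

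$$\mathbb E[\ell(\pi_a,\beta_b)]=\mathbb E[\ell(\pi_a,\beta_a)]\le\mathbb E[\Delta_a+BI_a]\qquad(b\ge a).\tag{7}$$

Now sum Lemma 3 over $t$. If $i\le t$, $e_i\in\beta_a$ and $e_t\in\beta_b$, then $a\le b$, $i\le wa$ and $t\ge b$. Each pair $(a,b)$ accounts for at most $w^2$ pairs $(i,t)$. By (5) and (7),

$$\mathbb E[W]\le\sum_{a\le b}\frac{2w^3a}{b(b+1)}\,\mathbb E\big[\ell(\pi_a,\beta_b)+BI_a\big]\le2w^3\sum_a\mathbb E[\Delta_a+2BI_a]\sum_{b\ge a}\frac a{b(b+1)}.$$

The inner sum is at most 1, and (4) completes the proof. □

**Cost of Step 3(a).** By subadditivity, we may bound the costs of the demands assigned in Steps 3(a) and 3(b) separately.

Condition on the order and on the coins of Step 4. This fixes all level sets and all values $\gamma_t$, $W_t$ and $L_t$. The thresholds $\xi$ remain independent and uniform.

Let $L=\lceil\log_2(1+W/(JB))\rceil$, so that $L_t\le L$ for all $t$. An option $(f,u)$ is active at some time in epoch $j$ with probability at most $2L\,2^u/\theta_j$. By Lemma 1(i), all demands assigned through it in that epoch lie in its level set at the last demand served in the epoch. By (2), each epoch therefore costs at most $32LB$ in expectation.

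By Jensen's inequality and Lemma 4,

$$\mathbb E[L]\le1+\log_2(1+8w^3)\le5+3\log_2w.$$

Summing over the $J$ epochs, the expected cost of Step 3(a) is at most

$$32JB\,(5+3\log_2w).\tag{8}$$

**Cost of Step 3(b).** Let $Q_f$ be the set assigned to $f$ in this step, and let $P_f$ now denote the final reserve. Reserves only grow, so

$$g_f(Q_f)\le g_f(P_f)+\sum_{e_t\in Q_f}g_f(e_t\mid P_f)\le g_f(P_f)+\sum_{e_t\in Q_f}\gamma_t.$$

By (2), the sets selected in Step 4 for $e_t$ have expected total cost at most $64B/t$. Thus $\mathbb E\sum_fg_f(P_f)\le64B(1+\ln N)$.

For the other term, condition as before. The options whose level sets contain $e_t$ have weight at least $\theta_j$. So $e_t$ reaches Step 3(b) with probability at most

$$\exp(-2L_t)\le\Big(1+\frac{W_t}{JB}\Big)^{-2}.$$

Since $\gamma_t=W_t-W_{t-1}$,

$$\sum_t\gamma_t\Big(1+\frac{W_t}{JB}\Big)^{-2}\le\int_0^\infty\Big(1+\frac x{JB}\Big)^{-2}dx=JB.$$

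The expected cost of Step 3(b) is therefore at most

$$JB+64B(1+\ln N).\tag{9}$$

**Total Cost and Running Time.** By (8) and (9), a run with any guess $B$ has expected cost $O(B(\log m\log w+\log N))$.

Let $B^*<2\,Opt$ be the least power of two that is at least $Opt$. By Lemma 2, its run never stops. So the algorithm serves every demand and follows only runs with $B\le B^*$. By monotonicity and subadditivity, its cost is at most the sum of the costs of these runs. Their guesses sum to $2B^*<4\,Opt$.

For integer costs, $O(\log Opt)$ runs are simulated. All prices are integers not exceeding $2JB$. The level sets and the breakpoints in (1) are found by submodular function minimization, which takes polynomial time with a value oracle (Schrijver, 2000). Step 1 scans these breakpoints and the epoch boundaries. We have proved the following.

**Theorem 2.** (Upper Bound). *There is a randomized online algorithm for OFL-SUB whose competitive ratio in $w$-block order is $O(\log m\log w+\log N)$ for every $w$. It runs in polynomial time given value oracles, and it needs no knowledge of $N$, $w$ or the blocks. In particular, for non-metric OFL-SIC its ratio is*

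- *$O(\log m\log(nk))$ in adversarial order;*
- *$O(\log m\log k+\log n)$ for requests in uniformly random order;*
- *$O(\log m+\log n)$ for requests in uniformly random order that each name $O(1)$ services.*

Finally, consider the non-metric *multi-commodity* problem with arbitrary costs. A copy of facility $f$ can be opened with any configuration $C$ of services at cost $o_f(C)\ge0$, and cannot be changed later. A request pays $d_{rf}$ for each copy of $f$ that it uses. The reduction below is in the spirit of universal set cover (Jia et al., 2005).

**Corollary 1.** *In $w$-block order, this problem has a randomized $O(\sqrt k\,(\log(mk)\log w+\log N))$-competitive algorithm. Its running time is polynomial in the size of the input, including the explicit tables of the costs $o_f(C)$.*

*Proof.* For each $f$, scan the configurations by non-decreasing cost. Retain one if it contains at least $\sqrt k$ services that are in none retained before. This retains at most $\sqrt k$ configurations. In addition, retain a cheapest configuration containing each service.

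Once a configuration $C$ has been scanned, fewer than $\sqrt k$ of its services lie outside those retained by the scan so far. Hence $C$ is covered by at most $2\sqrt k$ retained configurations, each costing at most $o_f(C)$. Restricting to retained configurations thus multiplies the optimal opening and connecting costs by at most $2\sqrt k$.

The restricted problem is OFL-SIC with at most $2mk$ facilities and installation costs in $\{0,\infty\}$. Apply Theorem 2. □

In adversarial order, a factor $\Omega(\sqrt k)$ is unavoidable even in the metric case (Castenow et al., 2020).

## 7 CONCLUDING REMARKS & FUTURE WORK

The $O(\log m\log(nk))$ guarantee for OFL-SIC needs only monotone submodular facility costs. The factor multiplying $\log m$ depends on the size of the adversarially ordered blocks rather than on the length of the input.

Our lower bounds do not settle the additive term $\log N$ when $N$ is much larger than $m$. Observation 2 applies only to polynomial-time algorithms, so unrestricted algorithms might do better for requests in random order. Our algorithm also relies on an oblivious adversary. It remains to determine the best deterministic ratio for OFL-SIC when the potential requests are known in advance.
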